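# Sharp Limits of $n$-Point Bounds on Gallager's Function $E_0$ under the Uniform Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the exponent, how tightly $n$ of its values can confine the $E_0$ curve of a discrete memoryless channel with a fixed number $q$ of equiprobable inputs. For $q=2$, the smallest worst-case uncertainty is $e^{-(2.455\ldots+o(1))n}$ on the random coding range $0\le\rho\le1$, and $e^{-(\pi+o(1))\sqrt n}$ on the strong converse range $-1\le\rho\le0$. On the sphere packing range $\rho\ge0$, among channels whose $E_0$ is bounded by a fixed constant, it is $e^{-(\pi^2/2+o(1))n/\log n}$. For general $q$ the three constants are explicit functions of the angle $\arg(\log(q-1)+\mathrm i\pi)$. No other $n$ continuous channel parameters achieve better constants, even for symmetric channels.

## I. Introduction

The capacity of a memoryless channel is one number, whereas its error exponents are curves. The standard exponents are obtained by maximizing $E_0(\rho,W)-\rho R$ over a range of $\rho$. The range $[0,1]$ gives the random coding exponent, $[0,\infty)$ gives the sphere packing exponent [2], and $[-1,0]$ gives Arimoto's strong converse exponent [3]. One would like to know how much of the $E_0$ curve is fixed by a few numbers.

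For a single number, the answer is an extremality theorem. Guillén i Fàbregas, Land and Martinez [4] showed that the curve of a binary input symmetric channel lies between those of the binary erasure channel (BEC) and the binary symmetric channel (BSC) of the same capacity. Alsan [1] showed that, under the uniform input, these two channels also enclose all binary input curves through a given point $(\rho_0,e_0)$ with $\rho_0\in(-1,1]\setminus\{0\}$. Sakai and Iwata obtained related sharp bounds for larger input alphabets [5], [6]. Since these bounds are attained, the band can be narrowed only by supplying more information about the channel.

In this paper, we find how far it can be narrowed. For every input alphabet and every interval of $\rho$, we compute the asymptotic exponent of the narrowest band that $n$ points can guarantee. On unbounded intervals we assume a fixed upper bound on $E_0$. The main part is the lower bound: given any $n$ continuous channel parameters, we construct two symmetric channels that agree in all of them and whose curves are still that far apart. For example, no $n$ such parameters determine the reliability function of binary input symmetric channels above the critical rate to better than $(11.65\ldots+o(1))^{-n}$, and $n$ values of $E_0$ achieve this accuracy.

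Several of our tools have precedents. Interpolation of unconditional entropies in the order is used in [7], and analytic continuation in [8], [9]. A zero-free wedge for Rényi entropies appears in [9], and we claim no novelty for the zero-free sector in Lemma 1. Optimal recovery of bounded analytic functions by Blaschke products is classical [10], and our nodes follow Zolotarev [11], [12] and, in spirit, Newman [13]. The use of the Borsuk–Ulam theorem against continuous parameters follows [14].

This theory does not supply the lower bound, because its extremal functions need not come from channels. Nor does the theory of convolution kernels [15] apply directly, because $\rho$ enters $E_0$ through both an inner and an outer exponent. We multiply the outer exponent by a complex variable $z$. At $z=0$ the kernel becomes a convolution, and for real $z$ near $1$ it is the true kernel on a rescaled interval. The maximum principle then carries a determinant estimate from the first case to the second. We know of no earlier lower bound for this problem as $n$ grows.

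Section II contains the definitions and basic facts. Section III states Theorem 1, constructs the channels, proves the theorem, and interprets it. Section IV concludes. The longer proofs are in the Appendices.

## II. Preliminaries

### A. Definition of $E_0$ and of the Widths

Fix $q\ge2$ and put $m=q-1$. A channel has inputs $1,\dots,q$ and any finite output alphabet. Logarithms are natural. With $p=1+\rho$, Gallager's function under the uniform input is

$$E_0(\rho,W)=-\log F_W(p),\qquad F_W(p)=\sum_y\Big(\frac1q\sum_{j=1}^qW(y|j)^{1/p}\Big)^p .$$

By continuity, $F_W(0)=\sum_yw_y$, where $w_y=\max_jW(y|j)$. Since $1\le\sum_yw_y\le q$, we have $q^{-p}\le F_W(p)\le q$. Symmetry of a channel is meant in the sense of [2, p. 94]. For symmetric channels the uniform input is optimal.

Let $J\subset[-1,\infty)$ be a closed interval of positive length. If $J$ is bounded, let $\mathcal W$ be the class of all channels. If $J$ is unbounded, fix $B>0$ and let $\mathcal W$ be the class of channels with $\sup_\rho E_0(\rho,W)\le B$. In both cases, for $W,W'\in\mathcal W$, the distance

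$$d_J(W,W')=\sup_{\rho\in J}|E_0(\rho,W)-E_0(\rho,W')|$$

is within constant factors of $\sup_{p\in1+J}|F_W(p)-F_{W'}(p)|$.

A *continuous parameter* is a real function of the channel which, for each output alphabet, is continuous in the transition probabilities. Examples are the capacity, the uncoded error probability, and the values and derivatives of $E_0$ at any $\rho>-1$.

**Definition 1.** Let

$$\Delta_n=\inf_{\rho_1,\dots,\rho_n\in J}\ \sup\{d_J(W,W'):W,W'\in\mathcal W,\ E_0(\rho_i,W)=E_0(\rho_i,W')\text{ for all }i\},$$

$$\delta_n=\inf_{\Phi_1,\dots,\Phi_n}\ \sup\{d_J(W,W'):W,W'\in\mathcal W\text{ symmetric},\ \Phi_i(W)=\Phi_i(W')\text{ for all }i\},$$

where the $\Phi_i$ range over all continuous parameters.

Thus $\Delta_n$ is the width of the narrowest band that $n$ points guarantee. Any upper and lower bounds on $E_0$ over $J$ that are computed from $n$ continuous parameters are, in the worst case, at least $\delta_n$ apart. Both sequences are finite and non-increasing, and $\delta_n\le\Delta_n$.

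Below, $C$ and $A$ denote constants that may change from line to line. They may depend on $q,J,B$ and on fixed auxiliary parameters, but not on the channels, the chosen points, or their number.

### B. Continuation of $F_W$ to a Sector

Define

$$\theta=\arg(\log m+\mathrm i\pi)\in(0,\pi/2].$$

So $\theta=\pi/2$ for $q=2$, and $\theta=\arctan(\pi/\log m)$ otherwise. For $\mathbf L\in[0,\infty]^m$, let $\Lambda(p,\mathbf L)=\log(1+\sum_{j=1}^me^{-L_j/p})$. Up to order, the likelihoods of an output $y$ are $w_y(1,e^{-L_1},\dots,e^{-L_m})$ for some $\mathbf L=\mathbf L_y$. Hence

$$F_W(p)=\sum_yw_y\,g(p,\mathbf L_y),\qquad g(p,\mathbf L)=q^{-p}e^{p\Lambda(p,\mathbf L)}.\tag{1}$$

**Lemma 1.** The functions $\Lambda(\cdot,\mathbf L)$ and $F_W$ extend holomorphically to $|\arg p|<\theta$. For each $\alpha\in(0,\theta)$, the following bounds hold on $|\arg p|\le\alpha$, uniformly in $\mathbf L$, $L\ge0$ and $W$:

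$$|\Lambda(p,\mathbf L)|\le C,\qquad|\log(1+me^{-L/p})|\le Ce^{-L\cos\alpha/|p|},\qquad|F_W(p)-F_W(0)|\le C|p|e^{C|p|}.$$

The proof is in Appendix I. From now on we use the variable $x=\log p$, and we put

$$G_\alpha(u)=-\log\tanh\frac{\pi|u|}{4\alpha}.$$

**Lemma 2.** Let $0<\alpha<\theta$. Suppose $D=F_W-F_{W'}$ vanishes at $e^{x'}$ for every $x'$ in a finite set $X\subset\mathbb R$ of nodes, and put $U(x)=\sum_{x'\in X}G_\alpha(x-x')$. Then, for real $x$,

$$|D(e^x)|\le C\exp(Ae^x-U(x)).\tag{2}$$

If also $D(0)=0$, then

$$|D(e^x)|\le C\exp(x+Ae^x-U(x)).\tag{3}$$

*Proof.* In the sector $|\arg p|<\alpha$ we have $\operatorname{Re}p\ge|p|\cos\alpha$. By Lemma 1, $e^{-Ap}D(p)$ is bounded there for a suitable $A\ge1$. If $D(0)=0$, so is $e^{-Ap}D(p)/p$. The map $\zeta=p^{\pi/(2\alpha)}$ takes the sector onto the right half-plane. There, division by the Blaschke factor $(\zeta-\zeta')/(\zeta+\zeta')$ of a real zero $\zeta'$ preserves the supremum norm. For real $x$, this factor has modulus $e^{-G_\alpha(x-x')}$. ∎

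### C. Facts about $G_\alpha$

**Fact 1.** $G_\alpha$ is positive and decreasing in $|u|$, and $\int_0^\infty G_\alpha=\pi\alpha/2$. If $\alpha\le\beta$, then $0\le G_\beta-G_\alpha\le\log(\beta/\alpha)$.

These statements follow from $-\int_0^\infty\log\tanh v\,dv=\pi^2/8$ and the concavity of $\tanh$ on $[0,\infty)$.

Let $\mathbf K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2v)^{-1/2}dv$, and define the positive continuous function

$$\gamma(\ell,\alpha)=\frac{\pi\,\mathbf K(\kappa)}{\mathbf K(\sqrt{1-\kappa^2})},\qquad\kappa=e^{-\pi\ell/(2\alpha)}.$$

**Fact 2** (Zolotarev; see [11], [12]). For a closed interval $I$ of length $\ell$,

$$\max_{x_1,\dots,x_n\in I}\ \min_{x\in I}\ \sum_{i=1}^nG_\alpha(x-x_i)=\gamma(\ell,\alpha)\,n+O(1),$$

and the maximum is attained at distinct points.

This is the classical evaluation of $\min_{\zeta_i\in[\kappa,1]}\max_{\zeta\in[\kappa,1]}\prod_i|\zeta-\zeta_i|/(\zeta+\zeta_i)$, after the substitution $\zeta=e^{\pi(x-\max I)/(2\alpha)}$.

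### D. Mixtures of $q$-ary Symmetric Channels

For $L\in[0,\infty]$, let $S_L$ be the $q$-ary symmetric channel in which each wrong output is $e^{-L}$ times as likely as the correct one. The channel $S_0$ is useless, with $F_{S_0}=1$, and $S_\infty$ is noiseless. Define

$$H(p,L)=(1+me^{-L})F_{S_L}(p)-F_{S_\infty}(p)=q^{1-p}\big[(1+me^{-L/p})^p-1\big].\tag{4}$$

For $p>0$, the inequality $e^v-1\le ve^v$ gives

$$0\le H(p,L)\le\min\{q,\ q^2p\,e^{-L/p}\}.\tag{5}$$

A *mixture* selects one of finitely many channels at random and tells the receiver which one was selected. A mixture of channels $S_L$ is symmetric, and its function $F$ is the corresponding average of the $F_{S_L}$.

## III. Results

**Theorem 1.** Fix $q\ge2$, the interval $J$, and the class $\mathcal W$ as in Section II-A. In particular, $E_0\le B$ is assumed when $J$ is unbounded. As $n\to\infty$,

$$\Delta_n=e^{-(1+o(1))T(n)}\qquad\text{and}\qquad\delta_n=e^{-(1+o(1))T(n)},$$

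where $T$ is given as follows.

*(Part 1)* If $J=[a,b]$ with $a>-1$, then $T(n)=\gamma\big(\log\frac{1+b}{1+a},\theta\big)\,n$.

*(Part 2)* If $J=[a,\infty)$ with $a>-1$, then $T(n)=\pi\theta\,n/\log n$.

*(Part 3)* If $J=[-1,b]$ or $J=[-1,\infty)$, then $T(n)=\sqrt{2\pi\theta\,n}$.

**Remark 1.** The lower bound uses only symmetric channels, so it also holds when the input distribution is optimized. For asymmetric channels, the upper bound concerns the uniform input only.

**Remark 2.** The theorem applies equally to the exponents $E_J(R,W)=\sup_{\rho\in J}\{E_0(\rho,W)-\rho R\}$. Since $E_0$ is concave and non-decreasing in $\rho$, we have $E_0(\rho,W)=\inf_{R\ge0}\{E_J(R,W)+\rho R\}$ on $J$. These two formulas give

$$\sup_{R\ge0}|E_J(R,W)-E_J(R,W')|=d_J(W,W').\tag{6}$$

The lower bound also reaches the true reliability function.

**Corollary 1.** Let $\gamma=\gamma(\log2,\theta)$ and $\epsilon>0$, and let $n$ be sufficiently large. For any $n$ continuous parameters, there are two symmetric channels with $q$ inputs such that:

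1. they agree in these parameters, and in capacity, cut-off rate and critical rate;
2. their reliability functions differ by at least $e^{-(\gamma+\epsilon)n}$ at some rate between the critical rate and the capacity.

*Proof.* Add $E_0'(0,W)$, $E_0(1,W)$ and $E_0'(1,W)$ to the parameters, and apply Part 1 to $\delta_{n+3}$ with $J=[0,1]$. By (6), we obtain two channels whose random coding exponents differ by the stated amount at some rate. These exponents coincide below the common critical rate and above the common capacity. Between the two, they equal the reliability functions [2, Ch. 5]. ∎

### A. Determinant Lemmas

Let

$$V_k=\sup\big|\det[H(p_i,L_j)]_{i,j=1}^k\big|,$$

where the supremum is over positive $p_i\in1+J$ and $L_j\in(0,\infty)$. It is finite by (5). The first lemma turns a large determinant into two channels that the given parameters cannot distinguish.

**Lemma 3.** For $k\ge2$, we have $V_k\le Ck^2\,\delta_{k-2}V_{k-1}$.

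*Proof.* Assume $V_k>0$, and choose $\mathbf H=[H(p_i,L_j)]$ with $|\det\mathbf H|\ge V_k/2$. By Cramer's rule, the entries of $\mathbf H^{-1}$ have modulus at most $2V_{k-1}/V_k$. Therefore

$$\|\mathbf H\xi\|_\infty\ge\frac{V_k}{2kV_{k-1}}\|\xi\|_\infty,\qquad\xi\in\mathbb R^k.\tag{7}$$

Fix $\lambda\in(0,1)$, taking $\lambda=1-e^{-B}$ if $J$ is unbounded, and let $\tau=\lambda/((q+1)k)$. For $\xi$ with $\|\xi\|_\infty\le1$ and $\sum_j\xi_je^{-L_j}=0$, let $W_\xi$ be the mixture with

- weight $\tau(1+\xi_j)(1+me^{-L_j})$ on $S_{L_j}$, for $j=1,\dots,k$;
- weight $\tau\sum_j(1-\xi_j)$ on $S_\infty$;
- the remaining weight on $S_0$.

The first two groups have total weight $\tau(2k+m\sum_je^{-L_j})\le\lambda$, which does not depend on $\xi$. Hence $F_{W_\xi}\ge1-\lambda$, and $W_\xi$ is a symmetric channel in $\mathcal W$. By (4),

$$F_{W_\xi}(p)-F_{W_{-\xi}}(p)=2\tau\sum_j\xi_jH(p,L_j).\tag{8}$$

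The admissible $\xi$ with $\|\xi\|_\infty=1$ form a centrally symmetric topological sphere of dimension $k-2$. Given $k-2$ continuous parameters, the Borsuk–Ulam theorem provides such a $\xi$ for which $W_\xi$ and $W_{-\xi}$ agree in all of them. From (7), (8) and $F\le q$,

$$d_J(W_\xi,W_{-\xi})\ge\frac{\tau V_k}{qkV_{k-1}}.$$

The right side does not depend on the parameters, so it is a lower bound on $\delta_{k-2}$. ∎

The next lemma is the main estimate. For distinct real $x_1,\dots,x_N$, write $\mathcal E_\alpha=\sum_{i<j}G_\alpha(x_i-x_j)$.

**Lemma 4.** For each $\eta\in(0,1]$ there is an $\omega\in(0,1)$, depending only on $\eta$, with the following property. Fix $0<\alpha<\theta<\beta<2$, and fix $\sigma\in(0,1)$ outside a countable set that depends only on $q$. Let $N\ge2$ and $P\ge1$, and let $x_1,\dots,x_N\in[-N,\log P]$ be distinct points with $[e^{x_i},(1+\eta)e^{x_i}]\subset1+J$. Then

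$$\Big(1-\frac1N\Big)\log V_N\ge(1+\sigma)\sum_ix_i-\mathcal E_\alpha-\frac{\mathcal E_\beta-\mathcal E_\alpha}{\omega}-CN(P+\log N).\tag{9}$$

Suitable choices of the points give the following.

**Lemma 5.** Let $\Sigma(N)=\sum_{k=2}^NT(k)$. In each part of Theorem 1, $\log V_N\ge-(1+o(1))\Sigma(N)$.

Lemmas 4 and 5 are proved in Appendices II and III.

### B. Proof of Theorem 1

Since $\delta_n\le\Delta_n$, it suffices to bound $\Delta_n$ from above and $\delta_n$ from below. For the upper bounds, we choose nodes and estimate a difference $D=F_W-F_{W'}$ that vanishes at them. Adding nodes can only increase the function $U$ of Lemma 2.

*Upper bound in Part 1.* Take the points of Fact 2 in $[\log(1+a),\log(1+b)]$, and let $\ell$ be the length of this interval. By (2), $\Delta_n\le Ce^{-\gamma(\ell,\alpha)n}$ for each $\alpha<\theta$. Now let $\alpha\uparrow\theta$.

For the other two parts, fix $\epsilon\in(0,1/2)$. By Fact 1, we can choose $\alpha<\theta$ and $0<h_0<r$ with $2\int_{h_0}^rG_\alpha\ge(1-\epsilon)\pi\theta$. Suppose $h\le h_0$ and every half-open subinterval of $[x-r,x+r]$ of length $h$ contains a node. Then

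$$U(x)\ge2\sum_{j=1}^{\lfloor r/h\rfloor}G_\alpha(jh)\ge\frac2h\int_h^rG_\alpha\ge\frac{(1-\epsilon)\pi\theta}{h}.\tag{10}$$

*Upper bound in Part 2.* Let $t$ be large, and let $A\ge1$ be the constant in (2). We use three sets of nodes.

(i) Consider $p\ge16qt$, and put $u=1/p$. If some entry of $\mathbf L$ exceeds $2qt$, then

$$g(p,\mathbf L)\le\Big(1-\frac{1-e^{-2qtu}}q\Big)^{1/u}\le(1-tu)^{1/u}\le e^{-t}.$$

Otherwise, for complex $|u|\le1/(8qt)$, the mean $(1+\sum_je^{-uL_j})/q$ is within $4qt|u|\le1/2$ of $1$. Then $g$ is holomorphic in $u$ on this disc, with $|g|\le e^{8qt}$. Put $\nu=\lceil2(8q+1)t\rceil$. On $|u|\le1/(16qt)$, the Taylor polynomial of $g$ of degree $\nu-1$ has error at most $2^{1-\nu}e^{8qt}\le2e^{-t}$.

By (1), $D$ is therefore within $4qe^{-t}$ of a polynomial in $u$ of degree less than $\nu$. Take as nodes the $\nu$ Chebyshev points of the first kind in $0<u<1/(16qt)$. Their Lebesgue constant is $O(\log\nu)$, so $|D(p)|\le Ce^{-t}\log t$ for $p\ge16qt$.

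(ii) The ranges $1+a\le p\le(1+a)e^r$ and $\epsilon t/A\le p\le16qt$ have fixed lengths in the variable $x$. By Fact 2, $O(t)$ nodes make $U\ge(16qA+1)t$ on both. There, (2) gives $|D|\le Ce^{-t}$.

(iii) For the remaining $p$, we have $Ap\le\epsilon t$. Place nodes with spacing $h=\pi\theta/t$ from $\log(1+a)$ up to $\log t+r+1$. Then (2) and (10) give $|D|\le Ce^{-(1-2\epsilon)t}$.

The total number of nodes is $(1+o(1))\,t\log t/(\pi\theta)$. For $t=(1-\epsilon)\pi\theta n/\log n$ and large $n$, this is at most $n$. Letting $\epsilon\downarrow0$ proves the bound.

*Upper bound in Part 3.* First let $J=[-1,b]$. Put $c=\sqrt{2\pi\theta}$, $t=c\sqrt N$ and $x_*=\log(1+b)$. Use the point $p=0$ and the nodes $x_*-t+c\sqrt k$ for $0\le k\le N$. Write $x=x_*-t+v$.

If $v\le\epsilon t$, then (3) gives $|D(e^x)|\le Ce^{-(1-\epsilon)t}$.

If $\epsilon t\le v\le t-r$, each gap between consecutive nodes that meets $[x-r,x+r]$ has length

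$$\frac{c^2}{c\sqrt k+c\sqrt{k+1}}\le\frac{\pi\theta}{v-r-c}.$$

For large $N$, (10) gives $U(x)\ge(1-\epsilon)(v-r-c)$. So (3) again gives $|D(e^x)|\le Ce^{-(1-\epsilon)t}$.

On $t-r\le v\le t$, another $O(t)$ nodes make $U\ge t$, by Fact 2. We have used $N+O(\sqrt N)$ points in all, which proves the bound.

For $J=[-1,\infty)$, use these points on $[-1,0]$. On $[0,\infty)$, add the $O(t\log t)=o(N)$ nodes of Part 2.

*Lower bound in all parts.* Fix $\epsilon>0$ and let $N=\lceil(1+\epsilon)n\rceil$. Iterating Lemma 3 gives

$$\log V_N\le O(N\log N)+\sum_{k=0}^{N-2}\log\delta_k.$$

For $k<n$, use $\delta_k\le\Delta_k$ and the upper bounds just proved. For $k\ge n$, use $\delta_k\le\delta_n$. In every part, $\Sigma(n)$ and $\Sigma(N)$ are of order $nT(n)$, and $N\log N=o(nT(n))$. Hence

$$\log V_N\le-\Sigma(n)+(N-n-1)\log\delta_n+o(nT(n)).$$

Combine this with Lemma 5 and the inequality $\Sigma(N)-\Sigma(n)\le(N-n)T(N)$. We obtain

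$$\log\delta_n\ge-T(N)-o(T(n))\ge-(1+\epsilon+o(1))T(n).$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C. Curves through a Given Point

The hard pairs of channels occur inside each nondegenerate band of the kind studied in [1].

**Corollary 2.** Let $J$ be bounded. Fix $\rho_0>-1$ with $\rho_0\ne0$, and $e_0$ with $0<e_0/\rho_0<\log q$. Theorem 1 remains true when $\mathcal W$ is replaced by the class of channels with $E_0(\rho_0,W)=e_0$.

*Proof.* The upper bounds pass to subclasses. In the proof of Lemma 3, add the constraint $\sum_j\xi_jH(1+\rho_0,L_j)=0$, so that $F_{W_\xi}(1+\rho_0)$ does not depend on $\xi$.

As $L$ varies, $F_{S_L}(1+\rho_0)$ takes every value between $1$ and $q^{-\rho_0}$, and $e^{-e_0}$ lies strictly between these. Take $\lambda$ small in terms of $q,\rho_0,e_0$. We can then replace the component $S_0$ by an $S_L$ for which $E_0(\rho_0,W_\xi)=e_0$.

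Lemma 3 now holds for the subclass, for $k\ge3$, with $\delta_{k-3}$ in place of $\delta_{k-2}$. This shift does not affect the asymptotics. ∎

### D. Interpretation of the Constants

The table gives $T(n)$ on the three standard ranges, with constants rounded to two decimals.

| $q$ | $\theta$ | $J=[0,1]$ | $J=[0,\infty)$, $E_0\le B$ | $J=[-1,0]$ |
|---|---|---|---|---|
| 2 | 1.57 | $2.46\,n$ | $4.93\,n/\log n$ | $3.14\sqrt n$ |
| 3 | 1.35 | $2.31\,n$ | $4.25\,n/\log n$ | $2.92\sqrt n$ |
| 16 | 0.86 | $1.87\,n$ | $2.70\,n/\log n$ | $2.32\sqrt n$ |

For binary inputs and worst-case accuracy $\varepsilon\to0$, the number of continuous parameters that is necessary and sufficient is asymptotic to

- $0.407\ldots\log(1/\varepsilon)$ for the random coding exponent;
- $2\pi^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$ for the sphere packing exponent, when $E_0\le B$;
- $\pi^{-2}\log^2(1/\varepsilon)$ for the strong converse exponent.

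The input alphabet enters only through $\theta$. This is the smallest angle from the positive axis at which a sum $\sum_jW(y|j)^{1/p}$ can have a complex zero, and the channels $S_L$ attain it.

## IV. Conclusions

The BEC and the BSC describe what one point reveals about a binary input $E_0$ curve. We have found the first-order exponent of the uncertainty left by $n$ points, for every fixed input alphabet under the uniform input, assuming $E_0\le B$ on unbounded ranges. In this sense, values of $E_0$ are asymptotically optimal among all continuous channel parameters. The argument does not identify the exact extremal channels for finite $n$, nor the lower-order terms.

## Appendices

Appendices I–III prove Lemmas 1, 4 and 5. Appendix IV proves an estimate used in Appendix II.

### Appendix I

*Proof of Lemma 1.* Write $p=|p|e^{\mathrm i\phi}$ and $s_j=L_j/|p|$. The sum inside the logarithm is

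$$Z(\phi,\mathbf s)=1+\sum_{j=1}^m\exp(-s_je^{-\mathrm i\phi}).$$

It is continuous on $(-\theta,\theta)\times[0,\infty]^m$, and we claim that it has no zero there. This is clear for $\phi=0$. By conjugation, it remains to treat $0<\phi<\theta$.

Apply the real linear functional $\operatorname{Re}+\cot\phi\cdot\operatorname{Im}$ to one exponential. With $v=s_j\sin\phi$, the result is

$$e^{-v\cot\phi}(\cos v+\cot\phi\,\sin v).$$

Its derivative in $v$ is $-e^{-v\cot\phi}\sin v/\sin^2\phi$. Its minimum over $v\ge0$ is therefore $-e^{-\pi\cot\phi}$, attained at $v=\pi$. Since $\pi\cot\phi>\pi\cot\theta=\log m$,

$$\operatorname{Re}Z+\cot\phi\cdot\operatorname{Im}Z\ge1-me^{-\pi\cot\phi}>0.$$

This proves the claim.

The domain is simply connected, so $Z$ has a continuous logarithm that is real at $\phi=0$. This logarithm is holomorphic in $p$. It is bounded on the compact set $[-\alpha,\alpha]\times[0,\infty]^m$, which is the first bound.

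For the second bound, take all $s_j=s$. If $me^{-s\cos\alpha}\le1/2$, the logarithm is the principal one, and we use $|\log(1+w)|\le2|w|$ for $|w|\le1/2$. For the other $s$, the first bound suffices.

The third bound follows from (1), the first bound, and $|e^w-1|\le|w|e^{|w|}$. ∎

### Appendix II

*Proof of Lemma 4.* We use a standard consequence of contour shifting. Suppose $\varphi$ is holomorphic near the strip $|\operatorname{Im}x|\le\mu$, where $0<\mu<2$, and satisfies $|\varphi(x)|\le C/|x^2+16|$ there. Then, for real $x$,

$$\varphi(x)=\int_{\mathbb R}\hat\varphi(t)e^{\mathrm itx}dt,\qquad|\hat\varphi(t)|\le Ce^{-\mu|t|}.\tag{11}$$

Put $p_i=e^{x_i}$ and $\mathcal R=N(P+\log N)$. The hypotheses give $\sum_i\log(x_i^2+16)\le C\mathcal R$. For complex $z$, define

$$K_z(p,L)=\frac{(1+me^{-L/p})^{zp}-1}{zp},\qquad K_0(p,L)=\log(1+me^{-L/p}).$$

This kernel is entire in $z$.

*Step 1: a large determinant at $z=0$.* Let $M(s)=\int_0^\infty\log(1+me^{-L})L^{s-1}dL$ for $\operatorname{Re}s>0$. By Lemma 6 in Appendix IV, for all but countably many $\sigma\in(0,1)$,

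$$|M(\sigma+\mathrm it)|^{-1}\le C(1+|t|)e^{\theta|t|},\qquad t\in\mathbb R.\tag{12}$$

For $j=1,\dots,N$, set

$$\varphi_j(x)=\frac1{x^2+16}\prod_{i<j}\tanh\frac{\pi(x-x_i)}{4\beta},\qquad h_j(L)=\int_{\mathbb R}\frac{\hat\varphi_j(t)\,L^{\mathrm it}}{M(\sigma+\mathrm it)}\,dt.$$

Each hyperbolic tangent has modulus at most $1$ on $|\operatorname{Im}x|\le\beta$. Since $\beta>\theta$, (11) and (12) give $|h_j(L)|\le C$, uniformly in $j$, $N$ and $L>0$. Define

$$f_{j,z}(p)=p^{-\sigma}\int_0^\infty K_z(p,L)\,h_j(L)\,L^{\sigma-1}dL,\qquad\mathcal D(z)=\det[f_{j,z}(p_i)]_{i,j=1}^N.$$

The function $\mathcal D$ is entire. We have $\int_0^\infty K_0(p,L)L^{s-1}dL=p^sM(s)$, so Fubini's theorem gives $f_{j,0}(e^x)=\varphi_j(x)$. As $\varphi_j(x_i)=0$ for $i<j$, the matrix at $z=0$ is triangular. Thus

$$\log|\mathcal D(0)|=-\mathcal E_\beta-\sum_i\log(x_i^2+16)\ge-\mathcal E_\beta-C\mathcal R.\tag{13}$$

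*Step 2: an upper bound for $|z|\le3$.* Fix $\alpha'\in(\alpha,\theta)$. By Lemma 1, for $|\arg p|\le\alpha'$,

$$|K_z(p,L)|\le Ce^{C|p|}e^{-L\cos\alpha'/|p|}.$$

Such a bound holds on every closed subsector, so $f_{j,z}$ is holomorphic in $|\arg p|<\theta$. Integrating it gives $|f_{j,z}(p)|\le Ce^{C|p|}$ for $|\arg p|\le\alpha'$. For a suitable $A$, (11) therefore applies with $\mu=\alpha'$ to

$$\psi_j(x)=\frac{e^{-Ae^x}f_{j,z}(e^x)}{x^2+16}.$$

Write $\psi_j(x_i)=\int u_jv_i\,dt$, where

$$u_j(t)=\hat\psi_j(t)\sqrt{\cosh2\alpha t},\qquad v_i(t)=\frac{e^{\mathrm itx_i}}{\sqrt{\cosh2\alpha t}}.$$

Since $\alpha'>\alpha$, we have $\|u_j\|_2\le C$. With $\zeta_i=e^{\pi x_i/(2\alpha)}$, the Gram matrix of the $v_i$ has entries

$$\int_{\mathbb R}\frac{e^{\mathrm it(x_i-x_k)}}{\cosh2\alpha t}\,dt=\frac\pi{2\alpha}\operatorname{sech}\frac{\pi(x_i-x_k)}{4\alpha}=\frac\pi{2\alpha}\cdot\frac{2\sqrt{\zeta_i\zeta_k}}{\zeta_i+\zeta_k}.$$

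By Cauchy's determinant formula, its determinant is $(\pi/2\alpha)^Ne^{-2\mathcal E_\alpha}$. Orthonormalizing the $v_i$ and applying Hadamard's inequality gives

$$|\det[\psi_j(x_i)]|\le(\pi/2\alpha)^{N/2}e^{-\mathcal E_\alpha}\prod_j\|u_j\|_2.$$

Restoring the row factors, we get

$$\log|\mathcal D(z)|\le-\mathcal E_\alpha+C\mathcal R,\qquad|z|\le3.\tag{14}$$

*Step 3: transfer to $z$ near $1$.* Let $\omega$ be the harmonic measure at $0$ of the slit $[1,1+\eta]$ in the domain $\{|z|<3\}\setminus[1,1+\eta]$. It lies in $(0,1)$ and depends only on $\eta$. The two-constants theorem [16, Sec. 4.3] states that

$$\log|\mathcal D(0)|\le\omega\max_{[1,1+\eta]}\log|\mathcal D|+(1-\omega)\max_{|z|\le3}\log|\mathcal D|.$$

By (13) and (14), there is a real $z\in[1,1+\eta]$ with

$$\log|\mathcal D(z)|\ge-\mathcal E_\alpha-\frac{\mathcal E_\beta-\mathcal E_\alpha}\omega-C\mathcal R.\tag{15}$$

*Step 4: return to the channel kernel.* For this $z$, (4) gives the scaling identity

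$$K_z(p,L)=\frac{q^{zp-1}}{zp}\,H(zp,zL).$$

Expanding $\mathcal D(z)$ by multilinearity in its columns,

$$|\mathcal D(z)|\le C^Nq^{2NP}\prod_ip_i^{-1-\sigma}\int_{(0,\infty)^N}\big|\det[H(zp_i,zL_j)]\big|\prod_jL_j^{\sigma-1}dL_j.$$

Since $zp_i\in1+J$, the determinant in the integral has modulus at most $V_N$. By (5), its modulus is also at most $(2q^2NP)^Ne^{-\sum_jL_j/P}$. Take the geometric mean of these two bounds with weights $1-1/N$ and $1/N$. The integral is then at most

$$V_N^{1-1/N}\cdot2q^2NP\cdot\big(\Gamma(\sigma)(NP)^\sigma\big)^N.$$

Hence

$$\log|\mathcal D(z)|\le\Big(1-\frac1N\Big)\log V_N-(1+\sigma)\sum_ix_i+C\mathcal R.$$

Together with (15), this is (9). ∎

### Appendix III

*Proof of Lemma 5.* In each part we let $N\to\infty$ in (9) with the auxiliary parameters fixed. We then let $\alpha\uparrow\theta$, $\beta\downarrow\theta$ and $\sigma\downarrow0$. These limits leave $\omega$ unchanged.

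*Part 1.* For small $\eta$, let $I=[\log(1+a),\log\frac{1+b}{1+\eta}]$, and let $\ell_\eta$ be its length. Choose the points one at a time, with $x_k$ minimizing $\sum_{i<k}G_\theta(x-x_i)$ over $I$. By Fact 2, this minimum is at most $\gamma(\ell_\eta,\theta)(k-1)+O(1)$. In particular, the points are distinct. By Fact 1,

$$\mathcal E_\alpha\le\mathcal E_\theta\le\tfrac12\gamma(\ell_\eta,\theta)N^2+O(N),\qquad\mathcal E_\beta-\mathcal E_\alpha\le\tfrac12N^2\log(\beta/\alpha).$$

Here $P$ is constant and $\sum_ix_i=O(N)$. So (9) gives $\liminf N^{-2}\log V_N\ge-\gamma(\ell_\eta,\theta)/2$. Finally let $\eta\downarrow0$, and note that $\Sigma(N)\sim NT(N)/2$.

*Part 2.* Take $\eta=1$, $h=(\log N-2\log\log N)/N$, and $x_k=\log(1+a)+kh$. We may take $P=(1+a)N/\log^2N$. Both $\sum_ix_i$ and the error term in (9) are then $o(N^2/\log N)$. Since $h\to0$ and $Nh\to\infty$, Fact 1 gives

$$\mathcal E_\alpha=\sum_{j=1}^{N-1}(N-j)G_\alpha(jh)\sim\frac Nh\cdot\frac{\pi\alpha}2\sim\frac{\pi\alpha N^2}{2\log N}.$$

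The same holds with $\beta$ in place of $\alpha$. The claim follows because $\Sigma(N)\sim\pi\theta N^2/(2\log N)$.

*Part 3.* Take $\eta=1$, and fix $x_*$ with $2e^{x_*}\in1+J$. With $c=\sqrt{2\pi\theta}$, let $x_k=x_*-c\sqrt N+c\sqrt k$. Then $P$ is constant and $\sum_kx_k\sim-\frac c3N^{3/2}$. Moreover,

$$\mathcal E_\alpha=\sum_{k=2}^N\ \sum_{j=1}^{k-1}G_\alpha\big(c\sqrt k-c\sqrt{k-j}\big).$$

Put $h_k=c/(2\sqrt k)$. The argument of $G_\alpha$ is at least $jh_k$, and it equals $(1+o(1))jh_k$ uniformly for $j\le k^{2/3}$. As $h_k\to0$ and $k^{2/3}h_k\to\infty$, Fact 1 shows that the inner sum is asymptotic to $\pi\alpha/(2h_k)$. Hence

$$\mathcal E_\alpha\sim\frac{2\pi\alpha}{3c}N^{3/2}=\frac\alpha\theta\cdot\frac c3N^{3/2},$$

and likewise for $\beta$. So (9) gives $\liminf N^{-3/2}\log V_N\ge-2c/3$. The claim follows because $\Sigma(N)\sim\frac{2c}3N^{3/2}$. ∎

### Appendix IV

**Lemma 6.** For all but countably many $\sigma\in(0,1)$, inequality (12) holds with a constant that depends only on $q$ and $\sigma$.

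*Proof.* Write $s=\sigma+\mathrm it$. If $m=1$, expanding the logarithm gives

$$M(s)=\Gamma(s)(1-2^{-s})\zeta(1+s),$$

where $\zeta$ now denotes Riemann's zeta function. We have $|1-2^{-s}|\ge1-2^{-\sigma}$ and $|\zeta(1+s)|\ge1/\zeta(1+\sigma)$. Since $\Gamma$ has no zeros, Stirling's formula gives (12) for every $\sigma\in(0,1)$.

If $m\ge2$, integration by parts gives

$$sM(s)=\int_0^\infty\frac{m\,L^s}{e^L+m}\,dL.$$

The function $m/(e^L+m)$ has simple poles with residue $-1$ at the points $\log m+(2j+1)\pi\mathrm i$, $j\in\mathbb Z$. Choose $\phi$ with $\theta<\phi<\arg(\log m+3\pi\mathrm i)<\pi/2$, and rotate the path of integration to the ray $\arg L=\phi$. The integrand decays exponentially in the sector swept out, and the only pole crossed is $L_0=\log m+\pi\mathrm i$. As $t\to+\infty$,

$$sM(s)=-2\pi\mathrm i\,L_0^s+O(e^{-\phi t}),\qquad|L_0^s|=|L_0|^\sigma e^{-\theta t}.$$

This and its complex conjugate prove (12) for large $|t|$. The function $M$ is holomorphic and not identically zero, so it has at most countably many zeros. If $\sigma$ is not the real part of one of them, (12) holds for the remaining $t$ by compactness. ∎
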